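# Rough parameter dependence of the forward map of multiscale diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider overdamped Langevin dynamics in a two-scale potential, and the random forward map that sends the parameters to the observed solution while the Brownian path is held fixed. Both potentials are smooth, the slow one has a bounded Hessian, and the fast one is periodic with a nondegenerate local minimum. The multiscale forward map is smooth in the parameters, and so is the forward map of the homogenized equation. We prove that the limit of the former is nevertheless rough in the diffusion coefficient $\sigma$. Its mean-square increments, and those of the modelling error, have exact order $|\sigma-\sigma'|^{p^*}$, where $p^*\le 1$ is the positive zero of the moment Lyapunov function of the fast dynamics. If there is no such zero, no mean-square Hölder bound holds. We have $p^*=1$ if and only if the fast potential is a sum of one-dimensional potentials in orthogonal coordinates. In dimension one, the limiting noise is locally a Brownian sheet in time and $\sigma$.

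**AMS subject classifications.** 60H10, 60F17, 37H15, 35B27.

**Keywords.** Homogenization, random forward map, modelling error, common noise, moment Lyapunov function.

## 1 Introduction

Abdulle, Garegnani and Pavliotis [1] formulate inference for a multiscale diffusion through a random forward map $\mathcal G^\varepsilon(\omega,\vartheta)$. It returns the discretely observed solution for the Brownian path $\omega$ and the parameter $\vartheta=(\alpha,\sigma)$. They compare it with the map $\mathcal G^0$ of the homogenized equation driven by the same path. The difference is the modelling error, which they treat as independent of $\vartheta$ and then update as in [6].

Homogenization describes the law of $\mathcal G^\varepsilon$ for one value of $\vartheta$ at a time. We ask what becomes of the *function* $\vartheta\mapsto\mathcal G^\varepsilon(\omega,\vartheta)$ as $\varepsilon\to0$. For smooth potentials, with a periodic fast part that has a nondegenerate local minimum (Assumption 1), we obtain the following answer.

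- Solutions with distinct values of $\sigma$ converge jointly in law. Each limit solves the homogenized equation, but with its own Brownian motion $B^\sigma$ (Theorem 1).
- If the moment Lyapunov function has a positive zero $p^*$, the limit has mean-square increments of exact order $|\sigma-\sigma'|^{p^*}$. Otherwise it satisfies no mean-square Hölder bound (Theorem 3). The corresponding increments of $\mathcal G^0$ are $O(|\sigma-\sigma'|^2)$.
- We always have $p^*\le1$, with equality exactly for separable fast potentials (Theorem 2). Under an isotropy condition, $p^*\to\max\{4-d,0\}/3$ as $\sigma\to\infty$ (Proposition 1).
- For $d=1$ we identify the constant, and $B^\sigma(t)$ is locally a Brownian sheet (Theorem 4).

The intuition is that two solutions with nearby $\sigma$ lock together modulo the period. Occasionally their distance is amplified to a full cell, and they lock again one period apart. The variance of their difference measures the rate of these slips.

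The limit for one parameter is classical [5, 16]. Qian [17] identifies the joint limit of a slow variable and its driving noise for degenerate fast processes that are contracting or satisfy a Kalman rank condition. He also shows that invariant averages of degenerate diffusions need not be twice differentiable in a parameter. The fast process that arises here satisfies neither of his conditions.

The moment Lyapunov function is studied in [2]. Baxendale and Stroock [4] showed that its zero governs two trajectories of *one* stochastic flow near the diagonal. The same zero gives the tails of random affine recursions [9, 13], and our proofs use ideas from both theories. Slips under common noise, and power laws caused by a small mismatch, appear at a physical level of rigour in [10, 14, 18]. To our knowledge, the joint limit over $\sigma$, its regularity and the characterization of $p^*=1$ are new.

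## 2 Problem statement

Let $W$ be a standard Brownian motion in $\mathbb R^d$. For $\varepsilon>0$ and $\vartheta=(\alpha,\sigma)\in(0,\infty)^2$, let $x^\varepsilon_\vartheta$ solve

$$
\mathrm dx=-\alpha\nabla V_0(x)\,\mathrm dt-\frac1\varepsilon\nabla V\Big(\frac x\varepsilon\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW,\qquad x(0)=x_0. \tag{1}
$$

The same $W$ and $x_0$ are used for all parameters. The following assumption is in force throughout.

**Assumption 1.** The potential $V_0$ is smooth with bounded Hessian, and $x_0$ is independent of $W$ with finite fourth moment. The potential $V$ is smooth, its periods span $\mathbb R^d$, and it has a local minimum $y_*$ at which $\nabla^2V$ is positive definite.

The group $\Gamma$ of all periods of $V$ is closed and contains no line, so it is a lattice. Let $\mathbb T=\mathbb R^d/\Gamma$, let $L_\sigma=\sigma\Delta-\nabla V\cdot\nabla$, and let $\mu_\sigma$ be the probability measure on $\mathbb T$ with density proportional to $e^{-V/\sigma}$. The corrector $\Phi_\sigma$ is the periodic solution of $L_\sigma\Phi_\sigma=\nabla V$ with zero Lebesgue mean. We set

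$$
\Psi_\sigma(y)=y+\Phi_\sigma(y),\qquad H_\sigma=D\Psi_\sigma,\qquad G_\sigma=\sqrt{2\sigma}\,H_\sigma .
$$

These functions are smooth in $(\sigma,y)$. Moreover $L_\sigma\Psi_\sigma=0$, the Lebesgue mean of $H_\sigma$ is $I$, and the matrix

$$
K_\sigma=\int H_\sigma\,\mathrm d\mu_\sigma=\int H_\sigma H_\sigma^\top\,\mathrm d\mu_\sigma \tag{2}
$$

is positive definite [5]. The homogenized solution $x^0_\vartheta$ satisfies

$$
\mathrm dx=-\alpha K_\sigma\nabla V_0(x)\,\mathrm dt+\sqrt{2\sigma}\,K_\sigma^{1/2}\,\mathrm dW,\qquad x(0)=x_0 .
$$

For fixed times $0<t_1<\dots<t_N=T$, the forward maps and the modelling error are

$$
\mathcal G^\varepsilon(\vartheta)=\big(x^\varepsilon_\vartheta(t_k)\big)_{k\le N},\qquad \mathcal G^0(\vartheta)=\big(x^0_\vartheta(t_k)\big)_{k\le N},\qquad \mathbf m^\varepsilon=\mathcal G^\varepsilon-\mathcal G^0 .
$$

By Gronwall's inequality, $\mathcal G^0$ is locally Lipschitz in $\vartheta$ with values in $L^2$.

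Let us write $s=\sqrt{2\sigma}$, $s'=\sqrt{2\sigma'}$ and $\delta=s'-s$. The fast motions of two solutions are described by the *pair*

$$
\mathrm dY=-\nabla V(Y)\,\mathrm dt+s\,\mathrm dW,\qquad \mathrm dY'=-\nabla V(Y')\,\mathrm dt+s'\,\mathrm dW, \tag{3}
$$

whose semigroup on $\mathbb T^2$ we denote by $P_t$. We need the two linearizations

$$
\dot J=-\nabla^2V(Y)J,\quad J_0=I,\qquad\qquad \mathrm dZ=-\nabla^2V(Y)Z\,\mathrm dt+\delta\,\mathrm dW,\quad Z_0=v. \tag{4}
$$

In (4), $v\in\mathbb R^d$ and $\delta\in\mathbb R$ may be arbitrary. We put $J_{u,t}=J_tJ_u^{-1}$ and note that $\|J_{u,t}^{\pm1}\|\le e^{C(t-u)}$ for $u\le t$.

**Definition 1.** For $p\ge0$, the moment Lyapunov function and the critical exponent are

$$
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\sup_y\mathbb E_y\|J_t\|^p,\qquad p^*=p^*(\sigma)=\sup\{p\ge0:\Lambda(p)\le0\}.
$$

The limit exists by submultiplicativity. The function $\Lambda$ is convex and satisfies $|\Lambda(p)|\le Cp$.

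We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ never depend on $\delta$ or on the initial conditions in (3) and (4).

## 3 Convergence analysis

Let $\theta=s'/s$. The processes $J$, $U=Y'-\theta Y$ and $Z-\delta Y/s$ solve ordinary differential equations in which the noise enters only through $Y$. For instance,

$$
\dot U=\theta\nabla V(Y)-\nabla V(U+\theta Y). \tag{5}
$$

We can therefore compute $(Y_t,Y_t',J_t,Z_t)$ from any piecewise continuous path $\gamma$ in place of $Y$. Changing only the final value $\gamma_t$ leaves $J_t$, $U_t$ and $Z_t-\delta Y_t/s$ unchanged.

**Lemma 1.** *For fixed $t>0$, the law of $Y$ on $[0,t]$ has a density with respect to that of $Y_0+sW$ which is bounded above and below by positive constants. The support of $(Y_t,Y'_t,J_t,Z_t)$ contains the value computed from every piecewise continuous $\gamma$ with $\gamma_0=Y_0$.*

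*Proof.* By the formulas of Girsanov and Itô, the density is

$$
\exp\Big(\frac{V(Y_0)-V(Y_t)}{s^2}+\int_0^t\Big(\frac{\Delta V}2-\frac{|\nabla V|^2}{2s^2}\Big)(Y_u)\,\mathrm du\Big).
$$

Hence every continuous path from $Y_0$ lies in the support of $Y$. A piecewise continuous path is a bounded, almost everywhere limit of continuous paths with the same endpoints. The solutions of the ordinary differential equations converge along such a limit. □

In particular, the density of $Y_1$ on $\mathbb T$ is bounded above and below, uniformly in $Y_0$.

**Lemma 2.** *If $\sigma\ne\sigma'$, the pair has a unique invariant probability measure $\pi_{\sigma,\sigma'}$ on $\mathbb T^2$.*

*Proof.* Existence follows from compactness, and by symmetry we may assume $\theta>1$. Let $S\subset\mathbb R^{2d}$ be the lifted support of an invariant measure. Lemma 1 with $t\to0$ shows that $S$ is invariant under the translations $(w,\theta w)$. Thus $S=\{y'-\theta y\in S_0\}$ for a closed set $S_0$, which is forward invariant under (5) for every constant path $z$.

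Suppose that $a\notin S_0$. Let $U$ be a nearest point of $S_0$ and set $e=a-U$. Then $\theta\,\partial_eV(z)\le\partial_eV(U+\theta z)$ for all $z$. This fails at a maximizer of $\partial_eV$, because the maximum is positive. So every invariant measure has full support.

The noise fields $(se_j,s'e_j)$ and their brackets with the drift span $\mathbb R^{2d}$ wherever $\nabla^2V(y)-\nabla^2V(y')$ is invertible. This open set $O$ contains $(y_*,y')$ for any maximizer $y'$ of $V$. By Hörmander's theorem [12], every invariant measure has a smooth density on $O$. By full support, this density is positive on a dense open subset of $O$. Two ergodic measures therefore cannot be mutually singular, and so they coincide. □

We let $\pi_{\sigma,\sigma}$ be the image of $\mu_\sigma$ on the diagonal. The next result follows from the usual corrector argument [5], applied to several equations at once.

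**Theorem 1.** *There is a centred Gaussian field $B^\sigma(t)$, jointly Gaussian with $W$ and independent of $x_0$, with*

$$
\mathbb E\,B^\sigma(t)B^{\sigma'}(t')^\top=(t\wedge t')\int G_\sigma(y)G_{\sigma'}(y')^\top\mathrm d\pi_{\sigma,\sigma'},\qquad \mathbb E\,B^\sigma(t)W(t')^\top=(t\wedge t')\,sK_\sigma,
$$

*for which the following holds. Let $\bar x_\vartheta$ solve*

$$
\mathrm d\bar x=-\alpha K_\sigma\nabla V_0(\bar x)\,\mathrm dt+\mathrm dB^\sigma,\qquad \bar x(0)=x_0. \tag{6}
$$

*If $\vartheta_1,\dots,\vartheta_n$ have distinct diffusion coefficients, then $(W,x^\varepsilon_{\vartheta_1},\dots,x^\varepsilon_{\vartheta_n})$ converges in law in the uniform topology on $[0,T]$ to $(W,\bar x_{\vartheta_1},\dots,\bar x_{\vartheta_n})$. Second moments converge as well.*

*Proof.* For $x=x^\varepsilon_\vartheta$, Itô's formula applied to $\varepsilon\Psi_\sigma(x/\varepsilon)$ gives

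$$
x(t)=x_0-\alpha\int_0^tH_\sigma(x/\varepsilon)\nabla V_0(x)\,\mathrm du+\int_0^tG_\sigma(x/\varepsilon)\,\mathrm dW+O(\varepsilon). \tag{7}
$$

This yields tightness and a uniform bound on $\mathbb E\sup_t|x(t)|^4$.

Let $x,x'$ be two of the solutions, let $\mathcal L$ be the generator of their pair, and let $f$ be smooth on $\mathbb T^2$. The smooth function $g=\int_0^\tau(1-t/\tau)P_tf\,\mathrm dt$ satisfies $\mathcal Lg=\tau^{-1}\int_0^\tau P_tf\,\mathrm dt-f$. By Lemma 2, this tends uniformly to $\int f\,\mathrm d\pi_{\sigma,\sigma'}-f$ as $\tau\to\infty$. For fixed $\tau$, Itô's formula gives $\int_0^t\mathcal Lg(x/\varepsilon,x'/\varepsilon)\,\mathrm du=O(\varepsilon)$ in $L^2$. Consequently

$$
\int_0^tf(x/\varepsilon,x'/\varepsilon)\,\mathrm du\longrightarrow t\int f\,\mathrm d\pi_{\sigma,\sigma'}\quad\text{in }L^2 .
$$

The same argument applies to a single solution and $\mu_\sigma$.

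All covariations of $W$ and the martingales in (7) thus converge to the stated deterministic limits. By the martingale central limit theorem [7, Theorem 7.1.4], applied conditionally on $x_0$, they converge jointly to Brownian motions with these covariances.

Freezing $\nabla V_0(x)$ on a fine time grid and using tightness, we may replace $H_\sigma$ by $K_\sigma$ in the drift of (7). The conclusion follows from the continuity of the solution map of (6) and from the fourth-moment bound. □

The regularity of the limit is therefore determined by

$$
D(\sigma,\sigma'):=\mathbb E|B^\sigma(1)-B^{\sigma'}(1)|^2=\int|G_\sigma(y)-G_{\sigma'}(y')|^2\,\mathrm d\pi_{\sigma,\sigma'}. \tag{8}
$$

## 4 The critical exponent

**Definition 2.** The potential $V$ is *irreducible* if $\{0\}$ and $\mathbb R^d$ are the only subspaces invariant under all the matrices $\nabla^2V(y)$. It is *separable* if $V(y)=\sum_iV^{(i)}(y_i)$ in some orthonormal coordinates.

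Since Hessians are symmetric, $V$ is a sum of irreducible potentials on orthogonal subspaces, which we call blocks. If $V$ is separable, the blocks can be chosen one-dimensional. Otherwise some block has dimension at least two.

Translation by a period of $V$ changes each block by a constant, which vanishes by boundedness. Hence each block satisfies Assumption 1. Equations (3) and (4) and the corrector split accordingly, so that

$$
\Lambda=\max_j\Lambda_j,\qquad p^*=\min_jp^*_j,\qquad D=\sum_jD_j. \tag{9}
$$

**Lemma 3.** *Let $V$ be irreducible. There is $c>0$ such that, for all $y,z,v\in\mathbb R^d$, all $\delta,a\in\mathbb R$ and all unit vectors $\xi$,*

$$
\mathbb P_y\big(|\xi\cdot Z_1-a|\ge c(|v|+|\delta|)\;\big|\;Y_1\in z+\Gamma\big)\ge c .
$$

*Proof.* By linearity we may take $|v|+|\delta|=1$. We first show that $\xi\cdot Z_1$ is not constant over paths from $y$ to $z+\Gamma$. If $\delta\ne0$, moving the final value by $k\in\Gamma$ changes $Z_1$ by $\delta k/s$, which suffices.

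Let $\delta=0$, and suppose that $\xi\cdot J_1v$ is constant. Rapid switching between constant paths approximates every product $e^{-t_nA_n}\cdots e^{-t_1A_1}$ with $t_i\ge0$, $\sum t_i=1$ and $A_i$ in the convex hull of the Hessians. This hull contains the mean Hessian, which is zero, so $\sum t_i\le1$ is also allowed.

Differentiating at $t_1=\dots=t_n=0$ gives $\xi\cdot A_n\cdots A_1v=0$ for all $n\ge1$. The vectors $A_n\cdots A_1v$ span an invariant subspace, which contains $\nabla^2V(y_*)v\ne0$. This contradicts irreducibility.

By Lemma 1, the conditional law of $Y$ is comparable to a Gaussian mixture, over $k\in\Gamma$, of Brownian bridges from $y$ to $z+k$. Let $Z_1,\tilde Z_1$ be computed from two independent samples of this mixture. Bridges have full support, so $\mathbb E\min\{1,|\xi\cdot(Z_1-\tilde Z_1)|\}>0$.

By Fatou's lemma this expectation is lower semicontinuous in $(y,z,v,\delta,\xi)$. By periodicity and compactness it is bounded below. The claim follows from $|\xi\cdot(Z_1-\tilde Z_1)|\le|\xi\cdot Z_1-a|+|\xi\cdot\tilde Z_1-a|$. □

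The proof of part (iii) below adapts the argument for the positivity of the tail constant in [9].

**Lemma 4.** *Let $V$ be irreducible and $p>0$. The following hold with constants independent of $t$ and $n$.*

*(i) For $t\ge0$ we have $\mathbb E|J_tv|^p\ge ce^{\Lambda(p)t}|v|^p$ and $\mathbb E\|J_t\|^p\le Ce^{\Lambda(p)t}$. For $t\ge1$ we have $\mathbb E|Z_t|^p\ge ce^{\Lambda(p)t}(|v|+|\delta|)^p$.*

*(ii) The function $\Lambda$ has at most one positive zero.*

*(iii) If $\Lambda(p)=0$ and $p\le1$, then for all large integers $n$,*

$$
\mathbb E|Z_n-J_nv|^p\le Cn|\delta|^p,\qquad \mathbb E|Z_n|^p\ge cn|\delta|^p .
$$

*Proof.* For an integer $1\le j\le t$, let $\mathcal A_j$ be generated by $Y_j$ modulo $\Gamma$ and the increments of $W$ after time $j$. Then $Z_t=J_{j,t}Z_j+b$, where $J_{j,t}$ and $b$ are $\mathcal A_j$-measurable. Taking top singular vectors of $J_{j,t}$ gives $|Z_t|\ge\|J_{j,t}\|\,|\xi\cdot Z_j-a|$ with $\mathcal A_j$-measurable $\xi$ and $a$. Lemma 3 on $[j-1,j]$ now yields

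$$
\mathbb P\big(|Z_t|\ge c\|J_{j,t}\|(|Z_{j-1}|+|\delta|)\;\big|\;\mathcal A_j\big)\ge c. \tag{10}
$$

(i) Set $a_t=\inf_{y,|v|=1}\mathbb E_y|J_tv|^p$ and $b_t=\sup_y\mathbb E_y\|J_t\|^p$. The first is supermultiplicative and the second is submultiplicative, so $a_t\le e^{\Lambda(p)t}\le b_t$.

The density bounds for $Y_1$ give $\mathbb E_y\|J_{1,t}\|^p\ge cb_t$ for every $y$. By (10) with $j=1$, we get $\mathbb E|Z_t|^p\ge cb_t(|v|+|\delta|)^p$ for $t\ge1$. Taking $\delta=0$ gives $a_t\ge cb_t$, which is trivial for $t\le1$. All the claims follow.

(ii) Suppose that $\Lambda(p)=\Lambda(q)=0$ with $0<p<q$. Fix a unit vector $v$ and let $S=\sup_{k\in\mathbb N}|J_kv|$. Stopping at the first integer time with $|J_kv|>x$ and using (i), we obtain $\mathbb P(S>x)\le Cx^{-q}$. Hence $\mathbb ES^p<\infty$.

Almost surely, $Y$ spends arbitrarily long time intervals in a ball around $y_*$ on which $\nabla^2V\ge cI$. Since $S<\infty$, this implies $\inf_k|J_kv|=0$. Let $\tau$ be the first integer time with $|J_kv|\le\eta$. By (i),

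$$
c\le\mathbb E|J_nv|^p\le C\eta^p+\mathbb E[S^p;\tau>n].
$$

Letting $n\to\infty$ and then $\eta\to0$ gives a contradiction.

(iii) We can write $Z_n-J_nv=\delta\sum_{j=1}^nJ_{j,n}\zeta_j$, where $\zeta_j$ is known at time $j$ and is bounded by a constant times the oscillation of $W$ on $[j-1,j]$. The upper bound follows from (i) and the subadditivity of $|\cdot|^p$.

For the lower bound, take $\delta=1$ and $x\ge1$. The event that $j$ is the largest index with $\|J_{j,n}\|>x$ belongs to $\mathcal A_j$. Summing (10) over these disjoint events gives

$$
\mathbb P(|Z_n|\ge cx)\ge c\,\mathbb P\Big(\max_{1\le j\le n}\|J_{j,n}\|>x\Big).
$$

The law of $Y_1$ dominates a multiple of $\mu_\sigma$, and the stationary process on $\mathbb T$ is reversible. Time reversal turns $J_{n-k,n}^\top$ into $J_k$, because Hessians are symmetric. The right-hand side is therefore at least $c\,\mathbb P_{\mu_\sigma}(\tau\le n-1)$, where $\tau$ is the first integer $k$ with $|J_kw|>x$ and $w$ is a fixed unit vector.

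Since $|J_\tau w|\le Cx$, part (i) gives

$$
c\le\mathbb E|J_{n-1}w|^p\le Cx^p\,\mathbb P_{\mu_\sigma}(\tau\le n-1)+Cx^{p/2}e^{\Lambda(p/2)n}.
$$

Convexity and (ii) give $\Lambda(p/2)<0$. Thus $\mathbb P(|Z_n|\ge cx)\ge cx^{-p}$ for $1\le x\le e^{c'n}$, with some $c'>0$ and all large $n$. Integrating this tail bound concludes the proof. □

**Theorem 2.** *For every $\sigma>0$ we have $p^*\le1$, with equality if and only if $V$ is separable. The function $\Lambda$ is negative on $(0,p^*)$, zero at $p^*$ and positive on $(p^*,\infty)$.*

*Proof.* By (9) we may assume that $V$ is irreducible. By convexity and Lemma 4(ii), it is enough to prove that $\Lambda(1)=0$ if $d=1$ and that $\Lambda(1)>0$ if $d\ge2$.

Differentiating $L_\sigma\Psi_\sigma=0$ gives $L_\sigma H_\sigma=H_\sigma\nabla^2V$. Hence

$$
M_t=H_\sigma(Y_t)J_tv \tag{11}
$$

is a martingale. If $d=1$, then $J_t>0$ and $H_\sigma$ is a positive multiple of $e^{V/\sigma}$. So $\mathbb EJ_t$ is bounded above and below, and $\Lambda(1)=0$.

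Let $d\ge2$. The function $\phi(y,v)=\mathbb E_y|M_1|-|M_0|$ is continuous, nonnegative and homogeneous of degree one in $v$. Suppose that it vanishes for some $v\ne0$. Equality in Jensen's inequality forces $M_1$ to lie on a fixed line, so $\xi\cdot M_1=0$ almost surely for some unit vector $\xi$.

By Lemma 1, $\xi\cdot H_\sigma(z)J_1v=0$ for every path and every final value $z$. Averaging over $z$ gives $\xi\cdot J_1v=0$ for every path, which contradicts Lemma 3.

By compactness, $\phi(y,v)\ge c|H_\sigma(y)v|$. Therefore $\mathbb E|M_n|\ge(1+c)^n|M_0|$. Choosing $(y,v)$ with $M_0\ne0$ gives $\Lambda(1)>0$. □

### 4.1 Isotropic potentials

Let us write $V=\sum_k\hat V_ke^{ik\cdot y}$. We call $V$ *isotropic* if, for some $c_V>0$,

$$
\sum_{k\ne0}|\hat V_k|^2\frac{(k\cdot w)^4}{|k|^2}=c_V|w|^4\qquad\text{for all }w\in\mathbb R^d. \tag{12}
$$

This always holds for $d=1$. For $d\ge2$, an example satisfying Assumption 1 is

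$$
V(y)=-\sum_i\cos y_i-\sqrt{d\,2^{d-2}}\,\prod_i\cos y_i .
$$

Indeed, its two terms contribute $\frac12\sum w_i^4$ and $\frac34|w|^4-\frac12\sum w_i^4$ to (12). The special role of dimension four in the next result is familiar from isotropic Brownian flows [3, 15].

**Proposition 1.** *If $V$ is isotropic, then $p^*(\sigma)=\frac13\max\{4-d,0\}+O(\sigma^{-1/2})$ as $\sigma\to\infty$. If moreover $d\ge5$, then $p^*(\sigma)=0$ for all large $\sigma$.*

*Proof.* All error terms below are uniform in $\sigma$ large, $p\in(0,1]$, $y$ and $v$. Elliptic regularity gives $\Phi_\sigma=\sigma^{-1}\nabla\Delta^{-1}V+O(\sigma^{-2})$ in $C^2$. Thus $|M_t|$ is comparable to $|J_tv|$, and

$$
\mathrm dM=\frac s\sigma\big(\mathsf S(Y)[M]+O(|M|/\sigma)\big)\mathrm dW,\qquad \mathsf S[w]=\partial_w\nabla^2\Delta^{-1}V .
$$

Take $|M_0|=1$, so that $\mathbb E\sup_{t\le1}|M_t-M_0|^2\le C/\sigma$. Let $F(y,w)=|\mathsf S(y)[w]|^2+(p-2)|\mathsf S(y)[w]w|^2$. By Itô's formula,

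$$
\mathbb E|M_1|^p=1+\frac p\sigma\Big(\int_0^1\mathbb EF(Y_t,M_0)\,\mathrm dt+O(\sigma^{-1/2})\Big).
$$

Let $\bar F$ be the Lebesgue mean of $F(\cdot,M_0)$. Itô's formula for the periodic solution of $\Delta u=F(\cdot,M_0)-\bar F$ shows that the time integral equals $\bar F+O(1/\sigma)$.

Taking the Laplacian of (12) gives $\sum_k|\hat V_k|^2(k\cdot w)^2=\frac{d+2}3c_V|w|^2$. By Parseval's identity,

$$
\bar F=c_V\Big(\frac{d+2}3+p-2\Big)=c_V\Big(p-\frac{4-d}3\Big).
$$

Iterating with the Markov property, $\Lambda(p)$ has the sign of $\bar F$ whenever $|\bar F|>C\sigma^{-1/2}$. Together with Theorem 2, this proves both claims. □

## 5 Modelling error

For $(y,y')\in\mathbb T^2$, let $v$ be a shortest representative of $y'-y$, chosen measurably, and set

$$
r=|v|,\qquad \varrho=r+|\delta| .
$$

We write $v_t,r_t$ for the values along the pair, and we start $Z$ from $v$. For $q>0$, $t>0$ and $|\delta|\le1$,

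$$
\mathbb E|v_t-Z_t|^q\le C_{q,t}\,\varrho^{2q},\qquad \mathbb E|Z_t-J_tv|^q\le C_{q,t}|\delta|^q. \tag{13}
$$

To see this, lift the pair so that $e=Y'-Y$ starts from $v$, and let $W^*=\sup_{u\le t}|W(u)|$. Gronwall's inequality gives $|Z_t-J_tv|\le C|\delta|W^*$ and $|e_t|^2+|e_t-Z_t|\le C(r+|\delta|W^*)^2$. Finally $|v_t-e_t|\le C|e_t|^2$, since $v_t=e_t$ when $e_t$ is small.

**Lemma 5.** *For every $\eta>0$ there is $c>0$ such that $D(\sigma,\sigma')\ge c\,\pi_{\sigma,\sigma'}(r\ge\eta)$ for all $\sigma'$ close to $\sigma$.*

*Proof.* Let $Q(y,y')=\mathbb E\int_0^1|G_\sigma(Y_t)-G_{\sigma'}(Y_t')|^2\mathrm dt$. This function is continuous in $(y,y',\sigma')$, and $D=\int Q\,\mathrm d\pi_{\sigma,\sigma'}$. By compactness it suffices to show that $Q>0$ when $\sigma'=\sigma$ and $r>0$.

We first check that the closed group $\Gamma_H$ of periods of $H_\sigma$ is discrete. Otherwise it contains a line $\mathbb Re$. Then $\partial_e\Phi_\sigma$ is constant with mean zero, so $H_\sigma e=e$. By (2), $\int|H_\sigma^\top e-e|^2\mathrm d\mu_\sigma=0$, so $e\cdot\Phi_\sigma$ is constant. Thus $\partial_eV=L_\sigma(e\cdot\Phi_\sigma)=0$, contrary to Assumption 1.

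Suppose now that $\sigma'=\sigma$ and $Q(y,y')=0$. By Lemma 1, for every path and every $t\in(0,1]$, the solution of (5) satisfies $H_\sigma(z+U_t)=H_\sigma(z)$ for all $z$. Hence $U_t\in\Gamma_H$, and $U$ is constant in time. Constant paths in (5) give $\nabla V(z+U)=\nabla V(z)$ for all $z$. Since $V$ is bounded, $U\in\Gamma$, that is, $r=0$. □

The next lemma uses the gradient structure to bring two trajectories together, in the spirit of [8], and then a truncated distance, as in [11].

**Lemma 6.** *Fix $\sigma_0>0$, an integer $n\ge1$, and measurable functions $f\colon\mathbb T^2\to[0,1]$ and $g\ge0$. Assume that $g$ is bounded and that $f\le\frac12$ on $\{r<\eta\}$ for some $\eta>0$. There is $C$ with the following property. If $\sigma,\sigma'$ are close enough to $\sigma_0$, $a\ge0$, and*

$$
P_nf\le f-g+a\quad\text{on }\{f<1\},
$$

*then $\int g\,\mathrm d\pi\le Ca$ for every invariant probability measure $\pi$ of the pair.*

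*Proof.* Consider (5) with $\theta=1$. In the closure of the set of values that can be reached from $U_0$ by piecewise constant paths, choose a point $u$ of minimal norm. Then

$$
u\cdot\big(\nabla V(z)-\nabla V(z+u)\big)\ge0\quad\text{for all }z.
$$

The left-hand side has mean zero, so it vanishes identically. It follows that $V(z+ku)-V(z)=k\,(V(z+u)-V(z))$ for all integers $k$. Since $V$ is bounded, $u\in\Gamma$.

Thus every initial point can be steered into $\{r<\eta\}$. After decreasing $\eta$, this set is forward invariant under the constant path $y_*$. By compactness, there is an integer $m$ such that every initial point can be steered into it at time $mn$. Lemma 1 and lower semicontinuity give $\mathbb P(r_{mn}<\eta)\ge c$, uniformly in the initial point and in $\sigma,\sigma'$ near $\sigma_0$.

Hence $P_{mn}f\le f-c/2$ on $\{f=1\}$. Since $P_nf\le f+a$ everywhere, we also have $P_{mn}f\le f-g+ma$ on $\{f<1\}$. Integration against $\pi$ gives

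$$
\int_{\{f<1\}}g\,\mathrm d\pi+\frac c2\,\pi(f=1)\le ma,
$$

and the claim follows because $g$ is bounded. □

We can now prove the main result.

**Theorem 3.** *Fix $(\alpha,\sigma)$. For $\sigma'\ne\sigma$, let $\mathcal E(\sigma')$ be any one of*

$$
D(\sigma,\sigma'),\qquad \lim_{\varepsilon\to0}\mathbb E|\mathcal G^\varepsilon(\alpha,\sigma')-\mathcal G^\varepsilon(\alpha,\sigma)|^2,\qquad \lim_{\varepsilon\to0}\mathbb E|\mathbf m^\varepsilon(\alpha,\sigma')-\mathbf m^\varepsilon(\alpha,\sigma)|^2 .
$$

*If $p^*=p^*(\sigma)>0$, then for all $\sigma'$ close to $\sigma$,*

$$
c\,|\sigma'-\sigma|^{p^*}\le\mathcal E(\sigma')\le C\,|\sigma'-\sigma|^{p^*}. \tag{14}
$$

*If $p^*=0$, then for every $q>0$ we have $\mathcal E(\sigma')\ge c_q|\sigma'-\sigma|^q$ for all $\sigma'$ close to $\sigma$.*

*Proof.* Steps 1 to 4 concern $D$. There we may assume by (9) that $V$ is irreducible. We write $\pi=\pi_{\sigma,\sigma'}$ and take $|\delta|$ small. Note that $|\delta|$ is comparable to $|\sigma'-\sigma|$.

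*Step 1: moments of order $q\in(p^*,2]$.* By Lemma 4(i), there is an integer $n$ with $\mathbb E|Z_n|^q\ge8\varrho^q$. Then (13) gives $P_nr^q\ge4\varrho^q-C\varrho^{2q}$. So, for some $r_0>0$,

$$
P_nr^q\ge2\varrho^q\quad\text{on }\{r\le r_0\}. \tag{15}
$$

By invariance,

$$
2\int_{\{r\le r_0\}}\varrho^q\,\mathrm d\pi\le\int r^q\,\mathrm d\pi\le\int_{\{r\le r_0\}}\varrho^q\,\mathrm d\pi+C\pi(r>r_0).
$$

Lemma 5 now yields $\int\varrho^q\,\mathrm d\pi\le CD$. Conversely, (8) gives $D\le C\int\varrho^2\,\mathrm d\pi$, and $\varrho$ is bounded. Therefore

$$
cD\le\int\varrho^q\,\mathrm d\pi\le CD. \tag{16}
$$

Since $\varrho\ge|\delta|$, this settles the case $p^*=0$. From now on, let $p=p^*\in(0,1]$.

*Step 2: moments of order $q\in(0,p)$.* Since $\Lambda(q)<0$, there is an integer $n$ with $\sup_y\mathbb E_y\|J_n\|^q\le\frac14$. By (13),

$$
P_nr^q\le\tfrac14r^q+Cr^{2q}+C|\delta|^q .
$$

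For small $r_1$, the function $f=\min\{1,(r/r_1)^q\}$ thus satisfies $P_nf\le f/2+C|\delta|^q$ on $\{f<1\}$. Lemma 6 with $g=f/2$ gives

$$
\int r^q\,\mathrm d\pi\le C|\delta|^q. \tag{17}
$$

By continuity, the same $n$ and $r_1$ can be used for all nearby values of $\sigma$. So (17) is locally uniform in $\sigma$.

*Step 3: the upper bound.* Let us define

$$
F_-(y,v)=\liminf_{k\to\infty}\mathbb E_y|J_kv|^p,\qquad F_+(y,v)=\limsup_{k\to\infty}\mathbb E_y|J_kv|^p ,
$$

with $k$ running over the integers. Since $\Lambda(p)=0$ and $p\le1$, Lemma 4(i) gives

$$
c|v|^p\le F_\pm(y,v)\le C|v|^p,\qquad |F_\pm(y,v)-F_\pm(y,w)|\le C|v-w|^p. \tag{18}
$$

For every integer $n$, the Markov property and Fatou's lemma give

$$
\mathbb EF_-(Y_n,J_nv)\le F_-(y,v),\qquad \mathbb EF_+(Y_n,J_nv)\ge F_+(y,v). \tag{19}
$$

We regard $F_\pm$ as bounded functions on $\mathbb T^2$.

Take $q=3p/2$, and take $n$ as in (15). By (13), (18) and (19), we have $P_nF_-\le F_-+Cr^{2p}+C|\delta|^p$. Choose $\lambda>0$ so small that $\phi=F_--\lambda r^q$ satisfies $c_0r^p\le\phi\le Cr^p$ on $\mathbb T^2$. Since $q<2p$, there is $r_2\le r_0$ such that

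$$
P_n\phi\le\phi-\frac\lambda2r^q+C|\delta|^p\quad\text{on }\{r\le r_2\}.
$$

We apply Lemma 6 to $f=\min\{1,\phi/(c_0r_2^p)\}$, with $g$ a multiple of $r^q$. This gives $\int r^q\,\mathrm d\pi\le C|\delta|^p$. By (16), $D\le C|\delta|^p$.

*Step 4: the lower bound.* For large $n$, Lemma 4(iii), (18) and (19) give the two estimates

$$
\mathbb EF_+(Y_n,Z_n)-F_+(y,v)\ge-C_1n|\delta|^p,\qquad \mathbb EF_+(Y_n,Z_n)-F_+(y,v)\ge c_1n|\delta|^p-C_2r^p,
$$

with constants independent of $n$. Moreover, (13) and (18) give $P_nF_+\ge\mathbb EF_+(Y_n,Z_n)-C_n\varrho^{2p}$.

By (17), there is $R$, independent of $\delta$, such that $\pi(r>R|\delta|)\le\min\{1/2,\,c_1/(4C_1)\}$. We use the first estimate on this event and the second on its complement. By invariance,

$$
0=\int(P_nF_+-F_+)\,\mathrm d\pi\ge\Big(\frac{c_1n}4-C_2R^p\Big)|\delta|^p-C_n\int\varrho^{2p}\,\mathrm d\pi .
$$

Fix $n$ so that the bracket is positive. Then (16) with $q=2p$ gives $|\delta|^p\le CD$.

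*Step 5: the forward map and the modelling error.* Let $V$ be general, and set $u(t)=\mathbb E|\bar x_{(\alpha,\sigma')}(t)-\bar x_{(\alpha,\sigma)}(t)|^2$. Itô's formula applied to (6) gives

$$
|u'-D|\le Cu+C\delta^2,\qquad u(0)=0.
$$

We have shown that $D\ge c|\delta|$ in all cases. So $u(t_k)$ is comparable to $D$ for each $k$ when $\delta$ is small. By Theorem 1, the second quantity in the statement equals $\sum_ku(t_k)$.

The third limit exists by Theorem 1, because $\mathcal G^0$ is a continuous function of $(x_0,W)$. Its square root differs from that of the second by $O(|\delta|)$, because $\mathcal G^0$ is locally Lipschitz in $L^2$. This difference is negligible compared with $\sqrt D$. □

Theorem 3 concerns the coupling between parameters and leaves the law for a single $\vartheta$ unchanged. It matters whenever $\omega$ is kept fixed while $\sigma$ varies. For example, if $p^*>0$, a difference quotient of $\mathcal G^\varepsilon$ in $\sigma$ with common random numbers has limiting second moment of order $|\sigma'-\sigma|^{p^*-2}$. The same quotient for $\mathcal G^0$ is bounded in $L^2$.

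The drift coefficient behaves differently. If $p^*(\sigma)>0$, Step 2 also applies with $\delta=0$ and shows that $\pi_{\sigma,\sigma}$ is the only invariant measure of the pair. The proof of Theorem 1 then allows this value of $\sigma$ to be repeated. By (6), the limit is locally Lipschitz in $\alpha$ with values in $L^2$.

## 6 The one-dimensional case

Let $d=1$ and $\Gamma=\ell\mathbb Z$, so that $p^*=1$. Here the constant in (14) for $D$ can be identified. We denote by $\partial_\sigma Y_t$ the pathwise derivative of the solution of (3), for a fixed initial point.

**Theorem 4.** *For every $\sigma>0$,*

$$
\lim_{\substack{\sigma_1,\sigma_2\to\sigma\\ \sigma_1\ne\sigma_2}}\frac{D(\sigma_1,\sigma_2)}{|\sigma_1-\sigma_2|}=\kappa(\sigma):=\ell\,\lim_{t\to\infty}\frac{\mathbb E|\partial_\sigma Y_t|}t\in(0,\infty). \tag{20}
$$

*As $\lambda\downarrow0$, the finite-dimensional distributions of $(t,a)\mapsto(\kappa\lambda)^{-1/2}\big(B^{\sigma+\lambda a}(t)-B^\sigma(t)\big)$ converge to those of a standard Brownian sheet on $[0,\infty)\times\mathbb R$.*

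*Proof.* Let $\sigma_2>\sigma_1$, $\delta=\sqrt{2\sigma_2}-\sqrt{2\sigma_1}$ and $\pi=\pi_{\sigma_1,\sigma_2}$. The function $X=\Psi_{\sigma_2}(y')-\Psi_{\sigma_1}(y)$ is well defined modulo $\ell$, and we take its value in $[-\ell/2,\ell/2)$. Along the pair, its lift is a martingale.

Fix a continuous probability density $\chi$ supported in $[-1,1]$. For small $\delta$, there is an $\ell$-periodic $C^2$ function $f$ with $f''=\delta^{-1}\chi(\cdot/\delta)-1/\ell$ on $[-\ell/2,\ell/2)$. Itô's formula for $f(X)$ and stationarity give the exact identity

$$
\frac{D(\sigma_1,\sigma_2)}\delta=\ell\int\chi\Big(\frac X\delta\Big)\Big(\frac{G_{\sigma_2}(y')-G_{\sigma_1}(y)}\delta\Big)^2\mathrm d\pi. \tag{21}
$$

Since $\Psi_\sigma$ is a diffeomorphism of the circle, the integrand vanishes unless $r\le C\delta$. In the variables $(y,z)=(y,v/\delta)$, it converges uniformly to the compactly supported function $\chi(A)\,Q^2$, where

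$$
A=H_\sigma(y)z+\partial_s\Psi_\sigma(y),\qquad Q=G_\sigma'(y)z+\partial_sG_\sigma(y).
$$

By (17), the laws of $(y,z)$ under $\pi$ are tight. By (13), every limit point $\nu$ is invariant for the process $(Y,Z)$ of (4) with $\delta=1$. Since $\mathbb EJ_t^{1/2}\to0$, the initial value of $Z$ is forgotten, and the law of $Y_t$ on $\mathbb T$ converges to $\mu_\sigma$ in total variation. Hence $\nu$ is unique, and $(Y_t,Z_t)$ converges in law to $\nu$ from any initial point. The right-hand side of (21) therefore tends to $\ell I$, where $I=\int\chi(A)Q^2\,\mathrm d\nu$.

Now take $Z_0=0$, so that $Z=\partial_sY=s\,\partial_\sigma Y$. The process $A_t=A(Y_t,Z_t)$ is the derivative in $s$ of the martingale $\Psi_\sigma(Y_t)$, and it satisfies $\mathrm dA=Q\,\mathrm dW$. Choose $\psi$ with $\psi''=2\chi$ and $\psi(x)=|x|+O(1)$. Itô's formula for $\psi(A_t)$ gives $\mathbb E|A_t|/t\to I$, that is,

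$$
\frac1t\,\mathbb E\big[H_\sigma(Y_t)|Z_t|\big]\to I .
$$

For fixed $u$, the Markov property and $J_u>0$ give $\mathbb E|Z_{t+u}|=\mathbb E\big[|Z_t|\,\mathbb E_{Y_t}J_u\big]+O(1)$. Furthermore,

$$
\mathbb E_yJ_u=H_\sigma(y)-\partial_y\mathbb E_y\Phi_\sigma(Y_u),
$$

which tends uniformly to $H_\sigma(y)>0$ as $u\to\infty$, by ergodicity and parabolic regularity. It follows that $\mathbb E|Z_t|/t\to I$.

Since $\sigma_2-\sigma_1\sim s\delta$, this proves (20) with $\kappa=\ell I/s$, and Theorem 3 shows that $\kappa>0$. Finally, the rescaled field is centred Gaussian. By polarization and (20), its covariance tends to $\frac12(t\wedge t')(|a|+|a'|-|a-a'|)$, which is that of the Brownian sheet. □

## References

[1] A. Abdulle, G. Garegnani, and G. Pavliotis, *Bayesian parameter inference of multiscale diffusion processes*. Manuscript.

[2] L. Arnold, *A formula connecting sample and moment stability of linear stochastic systems*, SIAM J. Appl. Math., 44 (1984), pp. 793–802.

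[3] P. Baxendale and T. E. Harris, *Isotropic stochastic flows*, Ann. Probab., 14 (1986), pp. 1155–1179.

[4] P. H. Baxendale and D. W. Stroock, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields, 80 (1988), pp. 169–215.

[5] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, Amsterdam, 1978.

[6] D. Calvetti, M. Dunlop, E. Somersalo, and A. Stuart, *Iterative updating of model error for Bayesian inversion*, Inverse Problems, 34 (2018), 025008.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.

[8] F. Flandoli, B. Gess, and M. Scheutzow, *Synchronization by noise*, Probab. Theory Related Fields, 168 (2017), pp. 511–556.

[9] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab., 1 (1991), pp. 126–166.

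[10] D. S. Goldobin and A. Pikovsky, *Synchronization of self-sustained oscillators by common white noise*, Phys. A, 351 (2005), pp. 126–132.

[11] M. Hairer, J. C. Mattingly, and M. Scheutzow, *Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations*, Probab. Theory Related Fields, 149 (2011), pp. 223–259.

[12] L. Hörmander, *Hypoelliptic second order differential equations*, Acta Math., 119 (1967), pp. 147–171.

[13] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math., 131 (1973), pp. 207–248.

[14] Y. Kuramoto and H. Nakao, *Origin of power-law spatial correlations in distributed oscillators and maps with nonlocal coupling*, Phys. Rev. Lett., 76 (1996), pp. 4352–4355.

[15] Y. Le Jan, *On isotropic Brownian motions*, Z. Wahrsch. Verw. Gebiete, 70 (1985), pp. 609–620.

[16] G. A. Pavliotis and A. M. Stuart, *Parameter estimation for multiscale diffusions*, J. Stat. Phys., 127 (2007), pp. 741–781.

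[17] H. Qian, *Poisson equations under sharp Dini conditions and limit theorems for multiscale degenerate diffusions*. Preprint arXiv:2612.21137, 2026.

[18] J. Teramae and D. Tanaka, *Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators*, Phys. Rev. Lett., 93 (2004), 204103.
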